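# A short proof that the branch and bound algorithm for the traveling salesman problem is not a direct type algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** V. A. Bondarenko gave two definitions of a direct type algorithm. In 2018 A. N. Maksimenko showed that the branch and bound algorithm of Little, Murty, Sweeney and Karel satisfies neither, using explicit examples with five and four vertices. We give a short self-contained proof for the same version of the algorithm. It shows that the first definition fails for every number of vertices $n\ge5$, and the second for every $n\ge3$.

## 1. Introduction

Direct type algorithms were introduced in [1]. In this class, the clique number of the graph of a polytope, minus one, is a lower bound on the number of comparisons needed to optimize over it. This is a standard motivation for estimating such clique numbers [4, 5]. In [2, 3] several classical algorithms were assigned to the class, among them the branch and bound algorithm for the traveling salesman problem [7]. Maksimenko showed first that the Kuhn–Munkres algorithm lies outside the class [6], and then that the branch and bound algorithm does too [8]. There are two versions of the definition, traditionally distinguished by quotation marks, and [8] treats both. We prove the following.

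**Theorem.** *Consider Algorithm 1 below on the complete digraph with $n$ vertices and arbitrary integer arc lengths.*

*(a) For $n\ge5$ it is not a direct type algorithm.*

*(b) For $n\ge3$ it is not a "direct type" algorithm.*

The cases $n=5$ of (a) and $n=4$ of (b) are the result of [8], whose proof is the only earlier one we know. There, (a) rests on twelve explicit matrices, on checking four optima among 24 tours, and on an adjacency theorem from [9]. Here one exchange of arcs and one formula for the input suffice. For (b), the proof in [8] follows a run through four calls of the procedure and examines its comparisons one at a time. Here an invariant shows that all comparisons have the same form, so they can be treated at once.

Several ideas come from [8]. For $n=5$, the node and the four tours of Section 4 are the ones chosen there. So is the plan of refuting condition (∗) on an input whose row minima form a tour. The last step of Section 5 is a variant of [8, Lemma 1]. Everything we use is proved below.

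Section 2 describes the algorithm, and Section 3 gives the definitions and an elementary lemma on tours. Parts (a) and (b) are proved in Sections 4 and 5.

## 2. The branch and bound algorithm for the traveling salesman problem

An *input* is a matrix $C=(c_{ij})$ of integer arc lengths for the complete digraph on $[n]=\{1,\dots,n\}$, $n\ge3$, with $c_{ii}=\infty$. A *tour* is a directed Hamiltonian cycle. We regard it as a set of arcs and write it as a cyclic sequence of vertices. The problem is to find a tour $x$ of minimum length $\operatorname{len}(x)=\sum_{e\in x}c_e$.

We use the algorithm of [7] as specified in [8, Algorithms 1–3].

**Algorithm 1.** The best tour found, Hopt, and its length, lopt, are global variables. Initially $\mathrm{lopt}=\infty$. Call BranchBound$(C,\varnothing,0)$, where BranchBound$(M,\mathrm{Arcs},\mathrm{sum})$ does the following with its own copies of the arguments.

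1. *Reduction.* For each row of $M$, and then for each column, find its minimum, subtract it from that row or column, and add it to sum. Rows, columns and entries are scanned in increasing order of index. The current minimum $m$ is replaced by $M[i,j]$ if $m>M[i,j]$.
2. *Bound.* If $\mathrm{sum}\ge\mathrm{lopt}$, return.
3. *Choice of an arc.* For each zero of $M$, add the least other entry of its row to the least other entry of its column. Compare these sums in turn with the largest so far, and choose the first zero $(i,j)$ with the largest sum.
4. *Inclusion.* If $M$ has order 3, let $H$ be the tour containing $\mathrm{Arcs}\cup\{(i,j)\}$, and update Hopt and lopt if $\operatorname{len}(H)<\mathrm{lopt}$. Otherwise form $M'$ by deleting row $i$ and column $j$. Put $M'[l,k]=\infty$, where the maximal path of $\mathrm{Arcs}\cup\{(i,j)\}$ through $(i,j)$ runs from $k$ to $l$. Call BranchBound$(M',\mathrm{Arcs}\cup\{(i,j)\},\mathrm{sum})$.
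5. *Exclusion.* Put $M[i,j]=\infty$ and call BranchBound$(M,\mathrm{Arcs},\mathrm{sum})$.

The set Arcs splits $[n]$ into disjoint paths, possibly single vertices. Their last vertices index the rows of $M$, and their first vertices index the columns. In a call reached by inclusions only, an entry is infinite exactly when its row and column belong to the same path. Indeed, this holds initially, and step 4 merges two paths and replaces their two infinite entries by one.

## 3. Direct type algorithms

The definitions are those of [2], as presented in [8]. Two tours are *adjacent* if for some input they are the only optimal tours. A *clique* is a set of pairwise adjacent tours. The cone of inputs for which a tour $y$ is optimal is denoted by $K(y)$.

**Definition 1.** A *linear decision tree* is a rooted binary tree whose internal nodes carry integer vectors $B$ and whose leaves carry tours. The two arcs $d$ leaving a node have opposite signs $\operatorname{sgn}d=\pm1$. For every chain $B_1d_1\dots B_kd_kx$ from the root to a leaf, the inequalities $\langle B_s,C\rangle\operatorname{sgn}d_s\ge0$, $s\in[k]$, must imply $C\in K(x)$.

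The quantities computed by Algorithm 1 are linear forms in $C$. Its tree consists of the comparisons of these forms made in its runs, and the leaves carry the tours returned. As in [8], vacuous tests are not nodes. These are the tests against $\infty$ or another initializing constant, and the tests between identical forms.

For a node $B$, let $X_B^+$ and $X_B^-$ be the sets of tours at the leaves of its two branches. Put $R_B^+=X_B^-\setminus X_B^+$ and $R_B^-=X_B^+\setminus X_B^-$.

**Definition 2.** The tree is of *direct type* if, for every internal node $B$ and every clique $Y$,
$$\min\{|R_B^+\cap Y|,\ |R_B^-\cap Y|\}\le1.$$

**Definition 3.** The tree is of *"direct type"* if every chain $B_1d_1\dots B_kd_kx$ from the root to a leaf has two properties, where $L_s(C)=\langle B_s,C\rangle\operatorname{sgn}d_s$.

- (∗) For every tour $y$ adjacent to $x$, some $L_s$ takes no positive value on $K(y)$.
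- (∗∗) If $L_s$ takes no positive value on $K(y)$ for a tour $y$ adjacent to $x$, and $K(x)\cap\{L_s\le0\}$ is full-dimensional, then the other branch at $B_s$ has a leaf carrying $x$.

We need three standard facts about tours. The third contains the adjacency of all tours for $n\le5$, which [8] takes from [9].

**Lemma 1.** *Let $x$ and $y$ be distinct tours.*

*(i) $|x\setminus y|\ge3$.*

*(ii) If $x\cup y$ contains no third tour, then $x$ and $y$ are adjacent.*

*(iii) If $|x\setminus y|\le5$, then $x$ and $y$ are adjacent.*

*Proof.* (i) Any $n-2$ arcs of a tour split $[n]$ into two paths, and there is only one way to join these into a tour.

(ii) Give length 0 to the arcs of $x\cup y$ and length 1 to all others.

(iii) A third tour in $x\cup y$ would contain $x\cap y$, since a common arc is the only arc of the union leaving its tail. By (i), it would also contain three arcs of $x\setminus y$ and three of $y\setminus x$. Then $n\ge|x\cap y|+6$, that is, $|x\setminus y|\ge6$. So (ii) applies. ∎

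## 4. Algorithm 1 is not direct

Let $n\ge5$, and consider the inputs such that
$$c_{12}=\min_j c_{1j},\qquad c_{21}=\min_j c_{2j},\qquad c_{31}>c_{32}>c_{34}>\dots>c_{3n}.\tag{1}$$
These conditions describe exactly one sequence of outcomes in the reduction of the first three rows. The next comparison is $c_{41}>c_{42}$. Call this node $B$.

Let $Y$ consist of the four tours
$$t=(3,a,U,4,b,W),\qquad\{a,b\}=\{1,2\},$$
where one of the sequences $U,W$ is $5,\dots,n$ and the other is empty. They share the $n-5$ arcs of the path $5,\dots,n$, so $Y$ is a clique by Lemma 1(iii). Fix $t\in Y$, and let $p\ge4$ be the successor of $a$ in $t$.

*The tour $t$ is not optimal if (1) holds and $c_{4a}\le c_{4b}$.* Move $a$ to the position between $4$ and $b$. This replaces the arcs $(3,a),(a,p),(4,b)$ by $(3,p),(a,b),(4,a)$. The new tour is shorter, since
$$c_{3p}<c_{3a},\qquad c_{ab}\le c_{ap},\qquad c_{4a}\le c_{4b}.$$

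*The tour $t$ is the unique optimum for some input satisfying (1).* Put $c_{3j}=-j$ for $j\ne3$. In the other rows, give length 0 to the arcs of $t$ and to $(1,2)$ and $(2,1)$, and length $n$ to the remaining arcs. Then (1) holds and $\operatorname{len}(t)<0$. A tour of negative length has no arc of length $n$, so it leaves each of $4,\dots,n$ as $t$ does. In particular it contains $(4,b)$. It therefore avoids $(a,b)$ and contains $(a,p)$. Thus it shares $n-2$ arcs with $t$, and equals $t$ by Lemma 1(i).

By the second claim, each $t\in Y$ occurs at a leaf below $B$. By the first, the two tours with $a=1$ occur only in the branch $c_{41}>c_{42}$, and the two with $a=2$ only in the other branch. Hence $|R_B^+\cap Y|=|R_B^-\cap Y|=2$, which proves part (a). ∎

## 5. Algorithm 1 is not "direct"

Let $n\ge3$, let $x=(1,2,\dots,n)$, and let $y$ be the reverse tour. They have no common arc. A tour in $x\cup y$ cannot change direction, so $x$ and $y$ are adjacent by Lemma 1(ii).

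For each arc define the linear form
$$r_{ij}=c_{ij}-c_{i,i+1}\qquad(\text{indices modulo }n).$$
It vanishes identically for the arcs of $x$. If an input is zero on $x$, then $r_e$ takes the value $c_e$ on it. Let $C^*$ be zero on $x$ and have pairwise distinct positive entries on all other arcs.

**Lemma 2.** *On the input $C^*$ the algorithm returns $x$. At every node of this run, the difference of the two forms compared is*
$$r_e+r_f-r_g-r_h\tag{2}$$
*for some arcs $e,f,g,h$, which may coincide or belong to $x$.*

*Proof.* The first reduction of the rows compares entries within a row, and $c_{ij}-c_{ik}=r_{ij}-r_{ik}$. It leads to the following state, in which the equalities are equalities of forms:
$$\mathrm{Arcs}\subset x,\qquad\mathrm{sum}=\operatorname{len}(x),\qquad M[e]=r_e\ \text{ for all finite entries}.\tag{3}$$

*Inclusions.* Suppose (3) holds in a call reached by inclusions only. The arcs of $x\setminus\mathrm{Arcs}$ join different paths of Arcs, so they give one finite entry in each row and each column. These entries vanish identically, and all other entries are positive at $C^*$. Hence reduction changes nothing, step 3 chooses an arc of $x$, and step 4 preserves (3). These steps compare only zero, single entries and sums of two entries, which gives differences of the form (2). So the algorithm descends to order 3 and sets $\mathrm{Hopt}=x$, $\mathrm{lopt}=\operatorname{len}(x)$.

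*Exclusions.* Each call of this descent then executes step 5, replacing one zero $M[i,j]$ in state (3) by $\infty$. Row $i$ and column $j$ still have finite entries, as $M$ has order at least 3.

The ensuing reduction subtracts some $r_{ip}$ from row $i$. Since the positive entries of $C^*$ are distinct, the only new zero is $r_{ip}-r_{ip}$, which again vanishes identically. Column $j$ is the only column without a zero, and some $r_{qj}$ is subtracted from it. All other minima are identically zero.

Each comparison here involves two entries, of which at most one is a difference $r_{ik}-r_{ip}$ and the rest are single forms $r_e$. So it has the form (2). Finally, step 2 finds $\mathrm{sum}-\mathrm{lopt}=r_{ip}+r_{qj}$, which has the form (2) and is positive at $C^*$. The call returns. ∎

Let $L=L_s$ be any form on the chain followed by $C^*$. By Lemma 2,
$$L=\sum_{e\notin x}\alpha_er_e,\qquad\text{where }P=\{e:\alpha_e>0\}\text{ has at most two elements}.$$
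The set $P$ is nonempty, because $L\not\equiv0$, $L(C^*)\ge0$, and $r_e(C^*)>0$ for all $e\notin x$. Define an input $C$ by
$$c_e=\begin{cases}1,&e\in P,\\-2,&e\in y\setminus P,\\0,&\text{otherwise}.\end{cases}$$
It is zero on $x$, so $L(C)=\sum_{e\notin x}\alpha_ec_e$. Every term is nonnegative and the terms from $P$ are positive. Thus $L(C)>0$.

Now let $t\ne y$ be a tour. The arcs of $t\setminus y$ have nonnegative lengths. By Lemma 1(i), $y\setminus t$ has at least three arcs, so their total length is at most $1+1-2=0$. Hence $\operatorname{len}(y)\le\operatorname{len}(t)$, and $C\in K(y)$.

So every form on this chain takes a positive value on $K(y)$, although the chain ends at $x$ and $y$ is adjacent to $x$. Condition (∗) fails, which proves part (b). ∎

## References

[1] V. A. Bondarenko. A nonpolynomial lower bound for the complexity of the traveling salesman problem in one class of algorithms. *Avtomatika i Telemekhanika*, 1983, no. 9, 45–50 (in Russian).

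[2] V. A. Bondarenko. *Geometric methods of system analysis in combinatorial optimization.* Doctor of Sciences dissertation, Yaroslavl, 1993 (in Russian).

[3] V. A. Bondarenko, A. N. Maksimenko. *Geometric constructions and complexity in combinatorial optimization.* Moscow: URSS, 2008 (in Russian).

[4] V. A. Bondarenko, A. V. Nikolaev. On the skeleton of the polytope of pyramidal tours. *Journal of Applied and Industrial Mathematics*, 2018, 12(1), 9–18.

[5] A. V. Nikolaev. On 1-skeleton of the cut polytopes. arXiv:2402.13591, 2024.

[6] A. N. Maksimenko. Characteristics of complexity: clique number of a polytope graph and rectangle covering number. *Modelirovanie i Analiz Informatsionnykh Sistem*, 2014, 21(5), 116–130 (in Russian).

[7] J. D. C. Little, K. G. Murty, D. W. Sweeney, C. Karel. An algorithm for the traveling salesman problem. *Operations Research*, 1963, 11(6), 972–989.

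[8] A. N. Maksimenko. Branch and bound algorithm for the traveling salesman problem is not a direct type algorithm. arXiv:1811.03031, 2018 (in Russian); *Modelirovanie i Analiz Informatsionnykh Sistem*, 2020, 27(1), 72–85. Our references are to the arXiv text.

[9] M. W. Padberg, M. R. Rao. The travelling salesman problem and a class of polyhedra of diameter two. *Mathematical Programming*, 1974, 7(1), 32–45.
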